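# Conservative Copula Estimation up to the Corners

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We construct a nonparametric copula estimator that, with prescribed probability, does not understate risk at any depth in the tails. We assume only i.i.d. data with continuous margins. The estimator is a genuine copula, obtained by partially bubble sorting the ranks. With probability at least $1-\alpha$, every sum of nondecreasing functions of the coordinates is at least as large in convex order under the estimator as under the true copula. The error in normalized stop-loss premiums is $O(d\sqrt{\log(d/\alpha)/n})$ in dimension $d$. For $\alpha\le\min(1/20,1/d)$, no estimator with this guarantee does better, up to a universal constant. For tail dependent copulas, a second estimator combines the guarantee with relative convergence along the diagonal, at a logarithmic rate, at all depths much larger than $1/n$. For $d=2$, a single estimator has the guarantee, root-$n$ accuracy and this relative convergence.

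**Key words:** Unbounded copula density; convex order; supermodular order; expected shortfall; bubble sort; minimax rate; relative convergence.

## 1 Introduction

Joint extreme losses are governed by the corners of the copula, where many common copula densities are unbounded. Bouezmarni, El Ghouch and Taamouti (2011) study the Bernstein estimator in these regions, with valid risk evaluation as their motivation. Consistency does not deliver this validity. A bounded density estimate gives mass $O(t^2)$ to $[0,t]^2$. Whenever $C(t,t)/t^2\to\infty$, it therefore understates the probability of a joint crash by an unbounded factor, for every sample. Since the data say almost nothing about depths below $1/n$, a guarantee at all depths has to be one-sided. We ask whether an estimated copula can be close to the truth and also err on the safe side for all portfolios and all levels at once.

The nonparametric literature has concentrated on two-sided accuracy. Deheuvels (1979) studies the empirical copula, which Sancetta and Satchell (2004) smooth with Bernstein polynomials. Geenens et al. (2017) accommodate unbounded densities through a probit transformation. Kojadinovic and Martini (2026) observe that widely used smooth estimators have no tail dependence, and they construct estimators that can have it. These works do not aim at a finite sample ordering between the estimator and the true copula.

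One-sided bounds come from the literature on dependence uncertainty. The comonotone copula is always safe (Tchen, 1980), but it ignores the data. Tankov (2011) and Lux and Papapantoleon (2017, 2019) improve it using partial information, including proximity to a reference copula. Their bounds are pointwise and are in general only quasi-copulas. Distributionally robust optimization gives finite sample bounds (Mohajerin Esfahani and Kuhn, 2018), but its worst case model changes with the risk being evaluated. The closest work in purpose is Mao et al. (2023), who replace a set of loss distributions by one distribution that dominates them all. Their method uses the lattice structure of univariate stochastic orders. Copulas lack this structure even for $d=2$ (Nelsen and Úbeda-Flores, 2005).

We answer the question in every dimension, with no assumption on the copula. The central result is deterministic: a few rounds of bubble sort turn an approximation of a copula into an exact upper bound for it. This gives a root-$n$ conservative estimator. A lower bound shows that the guarantee requires a sample size of order $d^2$, whereas order $\log d$ suffices for ordinary estimation in the same distance. Under tail dependence, we also obtain relative convergence at depths $t\gg1/n$, and we show that this order of depth cannot be improved. Throughout, a portfolio is a sum of nondecreasing functions of the coordinates. The guarantee concerns the dependence structure, for whatever margins the user supplies.

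Section 2 defines the estimator and Section 3 proves its properties. Section 4 gives the lower bounds. Section 5 lets the amount of sorting shrink near the corners, and Section 6 concludes.

## 2 Sorted copula estimator

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbb R^d$, with $n,d\ge2$, continuous margins $F_j$ and copula $C$. Write $U_i=(F_j(X_{ij}))_{j\le d}$, and let $R_i$ be the vector of ranks of $X_i$. We identify a copula with its probability measure and write $Cf=\int f\,dC$. The symbols $\wedge$ and $\vee$ act coordinatewise, $\mathbf 1=(1,\dots,1)$, and $M$ is the comonotone copula.

Write $C\preceq C'$ if

$$\int\psi\Big(\sum_j\ell_j(x_j)\Big)\,dC\le\int\psi\Big(\sum_j\ell_j(x_j)\Big)\,dC'$$

for all convex $\psi$ and all integrable nondecreasing $\ell_j$. This is the convex-modular order of Meyer and Strulovici (2012). It means that $C'$ gives at least as large an expected shortfall as $C$ at every level, for all margins with finite means and all nonnegative portfolio weights.

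The two sums have the same mean. By $L^1$ approximation, it therefore suffices to test the functions $(\sum_j\ell_j)_+$ with $\ell_j$ continuous on $[0,1]$. Taking indicators for the $\ell_j$ shows that all lower and upper orthant probabilities are ordered. For $d=2$, the order is the pointwise order of copulas (Tchen, 1980).

**Definition.** An estimator $\hat C$ is *conservative at level $\alpha\in(0,1)$* if it is always a copula and $P(C\preceq\hat C)\ge1-\alpha$ for every distribution with continuous margins.

A function $f$ is supermodular if $f(x)+f(y)\le f(x\wedge y)+f(x\vee y)$. Let $\mathcal S$ be the continuous supermodular functions on $[0,1]^d$. Let $\mathcal P$ be those members of $\mathcal S$ that are the maximum of two continuous additive functions. It contains the test functions above.

A *gauge* is a vector $\phi=(\phi_1,\dots,\phi_d)$ of continuous nondecreasing functions on $[0,1]$. Put

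$$\|\phi\|=\sum_j\{\phi_j(1)-\phi_j(0)\},\qquad \Delta_\phi(x,y)=\sum_j|\phi_j(x_j)-\phi_j(y_j)|.$$

We call $f$ *$\phi$-Lipschitz* if $|f(x)-f(y)|\le\Delta_\phi(x,y)$. For $\mathcal F\in\{\mathcal P,\mathcal S\}$, let $\mathcal F_1$ be the members of $\mathcal F$ that are $\phi$-Lipschitz for some gauge with $\|\phi\|\le1$. For probability measures $A,B$, define

$$\rho_{\mathcal F}(A,B)=\sup_{f\in\mathcal F_1}|Af-Bf|,\qquad \rho=\rho_{\mathcal P}\le\rho_{\mathcal S}\le1 .$$

The distance $\rho$ bounds the error in every stop-loss premium when the ranges of the $\ell_j$ sum to one. It also controls bounded pointwise limits of members of $\mathcal P_1$. In particular, orthant probabilities involving $k$ coordinates differ by at most $k\rho$.

We now define the estimator. Consider an array with rows $R_1,\dots,R_n$ whose columns are permutations of $1,\dots,n$. Its copula is the law of $(R_I-V\mathbf 1)/n$, where $I$ and $V$ are independent and uniform on $\{1,\dots,n\}$ and $[0,1]$. Let $C_n$ be the copula of the observed ranks.

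To *compare* two adjacent rows $(x,y)$ is to replace them by $(x\wedge y,x\vee y)$. Every column remains a permutation. A *sweep in direction $j$* has three steps:

1. List the rows in increasing order of coordinate $j$.
2. Compare rows $t$ and $t+1$ for $t=1,\dots,n-1$.
3. Compare rows $t$ and $t+1$ for $t=n-1,\dots,1$.

This is one forward and one backward pass of bubble sort on each column. A *round* consists of one sweep in each of the $d$ directions. The *sorted copula estimator* $\hat C_m$ is the copula of the array after $m$ rounds. The integer $m$ acts as a bandwidth.

It is classical that a comparison cannot decrease a supermodular sum (Lorentz, 1953; Tchen, 1980). What we must show is that a small number of rounds gains enough for all test functions simultaneously.

## 3 Main results

We use the Lipschitz envelope

$$f^\phi(x)=\max_y\{f(y)-\Delta_\phi(x,y)\}.$$

It is $\phi$-Lipschitz and satisfies $f^\phi\ge f$, with equality if $f$ is $\phi$-Lipschitz. The map $f\mapsto f^\phi$ does not increase uniform distances. The following lemma is an instance of an argument of Topkis (1978).

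**Lemma 1.** *Let $f\in\mathcal S$ and let $\kappa_1,\dots,\kappa_d$ be convex. Then*

$$x\mapsto\max_y\Big[f(y)-\sum_j\kappa_j\{\phi_j(x_j)-\phi_j(y_j)\}\Big]$$

*belongs to $\mathcal S$. If $f\in\mathcal P$, then $f^\phi\in\mathcal P$, and $f^\phi$ is the maximum of two $\phi$-Lipschitz additive functions.*

**Proof of Lemma 1** For real numbers and convex $\kappa$,

$$\kappa(p\vee p'-q\vee q')+\kappa(p\wedge p'-q\wedge q')\le\kappa(p-q)+\kappa(p'-q').$$

If $y,y'$ are maximizers for $x,x'$, use $y\vee y'$ and $y\wedge y'$ as candidates for $x\vee x'$ and $x\wedge x'$. This proves supermodularity. The envelope commutes with maxima and maps additive functions to additive functions, which gives the second claim. ■

For use in Section 5, we state the main result for clipped variables. For $0\le a<b\le1$, let $\pi_{a,b}(x)=(x\vee a\mathbf 1)\wedge b\mathbf 1$, and let $A^{a,b}$ be the image of $A$ under $\pi_{a,b}$. The principal case is $a=0$, $b=1$, where nothing is clipped.

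**Proposition 1.** *Let $C_n$ be the copula of any rank array, let $C$ be any copula, and let $\mathcal F\in\{\mathcal P,\mathcal S\}$.*

**(i)** *We have $\rho_{\mathcal S}(\hat C_m,C_n)\le4dm/n$.*

**(ii)** *If $\rho_{\mathcal F}(C^{a,b},C_n^{a,b})\le(m-1)/n$, then $C^{a,b}f\le\hat C_m^{a,b}f$ for every $f\in\mathcal F$.*

The conclusion of part (ii) has no error term and places no bound on the size of $f$.

**Proof of Proposition 1** Fix $v\in[0,1]$ and replace each row $R$ by $(R-v\mathbf 1)/n$. Each column then consists of the values $s_t=(t-v)/n$, $1\le t\le n$. Let $\mu_v$ and $\hat\mu_v$ be the uniform distributions on the initial and final rows. Their averages over $v$ are $C_n$ and $\hat C_m$.

Consider one sweep in direction $j$, starting from rows $x^1,\dots,x^n$ with $x^t_j=s_t$. Put

$$y^t=x^1\vee\dots\vee x^t,\qquad z^t=y^t\wedge x^{t+1}\ \ (t<n),\qquad z^n=y^n,\qquad \underline z^t=z^t\wedge\dots\wedge z^n .$$

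The forward pass compares the pairs $(y^t,x^{t+1})$ and produces the rows $z^t$. The backward pass compares the pairs $(z^t,\underline z^{t+1})$.

We begin with part **(i)**. Match $z^t$ with $x^{t+1}$ for $t<n$, and $z^n$ with $x^1$. Since $y^t$ is nondecreasing in $t$,

$$\sum_{t<n}\Delta_\phi(z^t,x^{t+1})=\sum_{t<n}\Delta_\phi(y^t,y^{t+1})\le\|\phi\|,\qquad \Delta_\phi(z^n,x^1)\le\|\phi\|.$$

A forward pass thus changes the sum of a $\phi$-Lipschitz function over the rows by at most $2\|\phi\|$. The same holds for a backward pass. There are $2dm$ passes, so part (i) follows.

We prove part **(ii)** in four steps.

*Step 1: smoothing.* It suffices to show $Cf_0\le\hat C_mf_0$ for $f_0\in\mathcal F$ with $f_0=f_0\circ\pi_{a,b}$. Given $\eta>0$, choose a $C^1$ supermodular function $f$ with $f=f\circ\pi_{a,b}$ and $\|f-f_0\|_\infty\le\eta$. To obtain it, take a Bernstein polynomial of $f_0$, whose mixed derivatives are nonnegative combinations of mixed differences of $f_0$. Then compose it coordinatewise with a $C^1$ nondecreasing approximation of the clipping map that is constant on $[0,a]$ and on $[b,1]$.

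Additive functions have the same integral under all copulas. We may therefore subtract $\sum_j\int_0^{x_j}\partial_jf(s\mathbf 1)\,ds$ from both $f$ and $f_0$, and assume $\partial_jf(s\mathbf 1)=0$ for all $j$ and $s$. Supermodularity gives

$$x\le y,\quad x_j=y_j\quad\Longrightarrow\quad\partial_jf(x)\le\partial_jf(y).\tag{1}$$

*Step 2: a majorant that touches $f$ on the final rows.* Let $T_j(s)$ be the coordinatewise maximum of $s\mathbf 1$ and all final rows with $j$th coordinate at most $s$. Let $B_j(s)$ be the minimum of $s\mathbf 1$ and all final rows with $j$th coordinate at least $s$. Both have $j$th coordinate $s$, so (1) gives $\partial_jf(T_j(s))\ge0\ge\partial_jf(B_j(s))$. Define

$$\lambda_j(s)=\partial_jf(T_j(s))-\partial_jf(B_j(s)),\qquad\phi_j(u)=\int_0^u\lambda_j(s)\,ds .$$

The function $\lambda_j$ vanishes outside $[a,b]$. It also vanishes outside $[s_1,s_n]$, where $T_j(s)=B_j(s)=s\mathbf 1$.

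For any vectors $T$ and $B$, the sets

$$\{x:x_j>s\text{ or }x\le T\},\qquad\{x:x_j<s\text{ or }x\ge B\}\tag{2}$$

are closed under $\wedge$ and $\vee$. Let $\mathcal L$ be the lattice generated by the final rows and the diagonal. It contains every $T_j(s)$ and $B_j(s)$. By (2), any $x\in\mathcal L$ satisfies $x\le T_j(s)$ when $x_j\le s$, and $x\ge B_j(s)$ when $x_j\ge s$. We claim that

$$f(y)-f(x)\le\Delta_\phi(x,y)\qquad\text{for all }x\in\mathcal L,\ y\in[0,1]^d.\tag{3}$$

Suppose first that $y\ge x$, and follow the path $s\mapsto x\vee(y\wedge s\mathbf 1)$ from $x$ to $y$. Coordinate $j$ moves only for $x_j<s<y_j$. At such times it equals $s$, and the path lies below $x\vee s\mathbf 1\le T_j(s)$. By (1), the corresponding partial derivative is at most $\lambda_j(s)$. Integration gives (3).

If $y\le x$, use the path $s\mapsto x\wedge(y\vee s\mathbf 1)$ and $B_j(s)$ in the same way. For general $y$, add the bounds for $x\vee y$ and $x\wedge y$, using

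$$f(y)-f(x)\le\{f(x\vee y)-f(x)\}+\{f(x\wedge y)-f(x)\}.$$

Put $g=f^\phi$. By Lemma 1 and (3), $g$ is supermodular and $\phi$-Lipschitz, $g\ge f$ everywhere, and $g=f$ on $\mathcal L$.

*Step 3: every sweep in direction $j$ increases the sum of $g$ over the rows by at least $\phi_j(1)$.* A comparison of $p$ and $q$ gains

$$G(p,q)=g(p\vee q)+g(p\wedge q)-g(p)-g(q).$$

Fix $t<n$ and let $J=\{k:y^t_k=s_t\}$, which contains $j$. Let $e_J$ be its indicator vector, and put $e=e_J/n$.

For $k\in J$, the first $t$ entries of column $k$ are $s_1,\dots,s_t$ in some order. Hence $y^t_k=z^t_k=\underline z^t_k=s_t$, while $x_k^{t+1}$ and $\underline z_k^{t+1}$ are at least $s_{t+1}$. For $k\notin J$, we have $y^t_k\ge s_{t+1}$ and $\underline z^t_k\le s_t$, because the entries of a column are distinct.

Whenever $q_k\ge p_k+1/n$ for all $k\in J$, supermodularity applied to $p+e$ and $q$ gives

$$G(p,q)\ge\{g(p+e)-g(p)\}-\{g((p\wedge q)+e)-g(p\wedge q)\}.$$

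Apply this to the two comparisons at position $t$. The terms at $z^t$ cancel, leaving

$$G(y^t,x^{t+1})+G(z^t,\underline z^{t+1})\ge\{g(y^t+e)-g(y^t)\}-\{g(\underline z^t+e)-g(\underline z^t)\}.\tag{4}$$

For $s_t<s<s_{t+1}$, put $Y(s)=y^t+(s-s_t)e_J$ and $Z(s)=\underline z^t+(s-s_t)e_J$. The final rows arise by lattice operations from $x^1,\dots,x^n$, and also from $z^1,\dots,z^n$. Therefore (2) gives

$$T_j(s)\le y^t\vee s\mathbf 1=Y(s),\qquad B_j(s)\ge\underline z^{t+1}\wedge s\mathbf 1\ge Z(s).$$

The vectors $T_j(s)$, $Y(s)$, $B_j(s)$ and $Z(s)$ all equal $s$ on $J$. For small $\varepsilon>0$, supermodularity of $g$ and Step 2 yield

$$g(Y(s)+\varepsilon e_J)-g(Y(s))\ge g(T_j(s)+\varepsilon e_J)-g(T_j(s))\ge f(T_j(s)+\varepsilon e_J)-f(T_j(s)),$$

$$g(Z(s))-g(Z(s)-\varepsilon e_J)\le g(B_j(s))-g(B_j(s)-\varepsilon e_J)\le f(B_j(s))-f(B_j(s)-\varepsilon e_J).$$

The Lipschitz function $s\mapsto g(Y(s))-g(Z(s))$ thus has, almost everywhere, derivative at least

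$$\sum_{k\in J}\{\partial_kf(T_j(s))-\partial_kf(B_j(s))\}\ge\lambda_j(s).$$

The last inequality holds because every summand is nonnegative by (1). Hence the right side of (4) is at least $\int_{s_t}^{s_{t+1}}\lambda_j$. Summing over $t$ completes this step.

*Step 4: conclusion.* Step 3 gives $\hat\mu_vg\ge\mu_vg+m\|\phi\|/n$. Changing $v$ moves the entries of a column within disjoint intervals, so $|\mu_vg-C_ng|\le\|\phi\|/n$.

The function $f_0^\phi$ belongs to $\mathcal F$, is $\phi$-Lipschitz, and is within $\eta$ of $g$. It depends only on $\pi_{a,b}(x)$, since each $\phi_j$ is constant on $[0,a]$ and on $[b,1]$. The hypothesis therefore gives $Cg-C_ng\le(m-1)\|\phi\|/n+2\eta$. Combining these bounds,

$$\hat\mu_vf=\hat\mu_vg\ge C_ng+\frac{m-1}{n}\|\phi\|\ge Cg-2\eta\ge Cf-2\eta .$$

The function $f$ does not depend on $v$. Average over $v$ and let $\eta\to0$. ■

It follows that every small set of copulas has a nearby upper bound that is itself a copula. With $\mathcal F=\mathcal S$, this holds in the supermodular order.

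**Corollary 1.** *Let $A$ be a copula, $\varepsilon>0$ and $\mathcal F\in\{\mathcal P,\mathcal S\}$. There is a copula $A^+$ with $\rho_{\mathcal F}(A^+,A)\le5d\varepsilon$ such that $Cf\le A^+f$ for all $f\in\mathcal F$ and all copulas $C$ with $\rho_{\mathcal F}(C,A)\le\varepsilon$.*

**Proof of Corollary 1** Choose rank arrays with $C_n\to A$ uniformly, for example by sampling from $A$. Rounding the argument of $f\in\mathcal S_1$ down to a grid of mesh $1/k$ changes its integral under any copula by at most $1/k$. Hence $\varepsilon_n=\rho_{\mathcal S}(C_n,A)\to0$. Apply Proposition 1 with $m=\lceil n(\varepsilon+\varepsilon_n)\rceil+1$ and $n$ large. ■

To choose $m$ we need a deviation bound. Its proof uses the standard symmetrization, contraction and bounded differences inequalities; see Boucheron et al. (2013).

**Lemma 2.** *Let $P_N$ be the empirical measure of $N$ independent draws from any distribution $P$ on $[0,1]^d$. Let $D$ be the largest Kolmogorov distance between a univariate margin of $P_N$ and the same margin of $P$. For $\beta\ge\log(6d)$, with probability at least $1-3de^{-\beta}$,*

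$$\rho(P_N,P)+D\le7\sqrt{\beta/N}.$$

**Proof of Lemma 2** The inequality of Massart (1990) and a union bound give $P(D>x)\le2de^{-2Nx^2}$. Thus $D\le\sqrt{\beta/(2N)}$ except with probability $2de^{-\beta}$.

By Lemma 1, each $f\in\mathcal P_1$ can be written as $p+|q|$, where $p$ and $q$ are additive and $\phi$-Lipschitz with $\|\phi\|\le1$. We have $|(P_N-P)p|\le D$. Changing $f$ by a constant, we may assume that $q$ vanishes somewhere, so $|q|\le1$. Write

$$q(x)=q(0)+\sum_j\int1\{x_j>s\}\,dq_j(s),$$

where the measures $dq_j$ have combined total variation at most one.

Denote the draws by $\xi_i$, and let $\epsilon_i$ be independent random signs. The variable $Z=\max_{j,s}|\sum_i\epsilon_i1\{\xi_{ij}>s\}|$ satisfies $P(Z>z)\le2de^{-z^2/(2N)}$ by Hoeffding's maximal inequality. Hence $EZ^2\le2N\log(2ed)\le2N\beta$. For either sign, symmetrization and contraction give

$$E\sup_q\pm(P_N-P)|q|\le\frac2N(\sqrt N+EZ)\le4.2\sqrt{\beta/N}.$$

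Each of these two suprema exceeds its mean by more than $\sqrt{\beta/(2N)}$ with probability at most $e^{-\beta}$. Finally, $4.2+3/\sqrt2<7$. ■

**Proposition 2.** *Let $\beta=\log(6d/\alpha)$ and $m=\lceil7\sqrt{n\beta}\,\rceil+1$. For every distribution with continuous margins, with probability at least $1-\alpha$,*

$$C\preceq\hat C_m\qquad\text{and}\qquad\rho(\hat C_m,C)\le40\,d\sqrt{\frac{\log(6d/\alpha)}{n}} .$$

**Proof of Proposition 2** Let $P_n$ be the empirical measure of the $U_i$, with marginal distribution functions $G_{nj}$. Couple $P_n$ and $C_n$ through $U_I$ and $(R_I-V\mathbf 1)/n$. The events $\{U_{Ij}\le s\}$ and $\{(R_{Ij}-V)/n\le s\}$ are nested, so exactly one of them occurs with probability $|G_{nj}(s)-s|$. Every $\phi$-Lipschitz $f$ therefore satisfies

$$|C_nf-P_nf|\le\sum_j\int|G_{nj}(s)-s|\,d\phi_j(s).\tag{5}$$

By Lemma 2, with probability at least $1-\alpha$,

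$$\rho(C_n,C)\le7\sqrt{\beta/n}\le(m-1)/n .\tag{6}$$

Both claims follow from Proposition 1 and $m\le9\sqrt{n\beta}$. ■

## 4 Limits of conservative estimation

The bound in Proposition 2 exceeds (6) by a factor of order $d$. The next result shows that a factor of this order is required, even for estimators that use more than the ranks.

**Proposition 3.** *Let $\alpha\le1/20$. In every dimension $d\ge2$ there is a distribution with a density under which every estimator $\hat C$ that is conservative at level $\alpha$ satisfies*

$$P\left(\rho(\hat C,C)\ge\frac1{32}\min\Big\{1,\ d\sqrt{\frac{\log(1/\alpha)}n}\Big\}\right)\ge\frac13 .$$

**Proof of Proposition 3** For $1\le j\le d$, define a pattern $\sigma^j\in\{0,1,2\}^d$ with a single 1 in position $j$:

$$\sigma^j=(0,\dots,0,1,2,\dots,2)\ \ (j\text{ odd}),\qquad\sigma^j=(2,\dots,2,1,0,\dots,0)\ \ (j\text{ even}).$$

For $|\theta|\le1/(4d)$, choose each $\sigma^j$ with probability $1/(2d)$, the pattern $\mathbf 0$ with probability $1/4+\theta$, and the pattern $2\cdot\mathbf 1$ with probability $1/4-\theta$. Add an independent uniform vector on $[0,1]^d$. Call the resulting law $P_\theta$ and its copula $C_\theta$.

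In every coordinate, exactly $z=\lfloor(d-1)/2\rfloor$ of the $\sigma^j$ have a zero. At the level $u^*=1/4+(z+1/2)/(2d)$, every marginal quantile therefore equals $3/2-2d\theta$. For a copula $A$, put $Q_{jk}(A)=A\{x_j\le u^*<x_k\}$. The only pattern contributing to $Q_{j,j+1}(C_\theta)$ is $\sigma^j$ for odd $j$, and $\sigma^{j+1}$ for even $j$. Thus

$$Q_{j,j+1}(C_\theta)=\frac1{4d}+(-1)^j\theta .$$

Every copula satisfies $Q_{1d}\le\sum_{j<d}Q_{j,j+1}$. Equality holds for $C_0$, under which the sequence $1\{x_j>u^*\}$ is almost surely monotone in $j$.

If $A$ dominates both $C_\varepsilon$ and $C_{-\varepsilon}$, then $Q_{j,j+1}(A)\le1/(4d)-\varepsilon$ for every $j$. Consequently

$$2\rho(A,C_0)\ge Q_{1d}(C_0)-Q_{1d}(A)\ge(d-1)\varepsilon .\tag{7}$$

Take $\varepsilon=\min\{1/(4d),\ \tfrac18\sqrt{\log(1/\alpha)/n}\}$. Then

$$\chi^2(P_0\|P_{\pm\varepsilon})=\frac{\varepsilon^2}{1/4+\varepsilon}+\frac{\varepsilon^2}{1/4-\varepsilon}\le\frac{32}3\varepsilon^2\le\frac{\log(1/\alpha)}{6n}.$$

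The event that $\hat C$ fails to dominate $C_{\pm\varepsilon}$ has probability at most $\alpha$ under $P^n_{\pm\varepsilon}$. By the Cauchy–Schwarz inequality, its probability under $P_0^n$ is at most $(\alpha\cdot\alpha^{-1/6})^{1/2}<1/3$. Hence (7) applies to $\hat C$ with $P_0^n$-probability at least $1/3$. ■

For $\alpha\le\min(1/20,1/d)$, Propositions 2 and 3 identify the minimax rate of conservative estimation, up to universal constants, as

$$\min\big\{1,\ d\sqrt{\log(1/\alpha)/n}\big\}.$$

For fixed $\alpha\le1/20$, the two bounds agree in $n$ and differ by at most a factor of order $\sqrt{\log d}$.

The next proposition gives two structural limits. A conservative estimator must be comonotone near the corner. Also, when $d\ge3$, there is no corresponding bound from below, however inaccurate we allow it to be.

**Proposition 4.** **(i)** *If $\hat C$ is conservative at level $\alpha$, then for every copula and every $t\in(0,1)$,*

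$$P\big(\hat C(s\mathbf 1)=s\text{ for all }s\le t\big)\ge1-\alpha-dnt .$$

**(ii)** *If $d\ge3$, then for every copula-valued estimator $\hat C$ there is a distribution with a density under which $P(\hat C\preceq C)=0$.*

**Proof of Proposition 4** Part **(i)** uses a perturbation in the manner of Bahadur and Savage (1956). Replace the restriction of $C$ to $\{\min_jx_j\le t\}$ by the comonotone measure with the same margins. These margins all agree with Lebesgue measure on $[0,t]$. The resulting copula $C'$ therefore satisfies $C'(s\mathbf 1)=s$ for $s\le t$, and so does any copula dominating it. With the same margins $F_j$, samples from $C$ and $C'$ have total variation distance at most $dnt$.

For part **(ii)**, let $p=(p_1,p_2,p_3)$ be a positive probability vector. Take a uniform vector on $[0,1]^d$ and add one of the unit vectors $e_1,e_2,e_3$, chosen with probabilities $p$. Under the resulting copula $C_p$,

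$$\sum_{j\le3}1\{x_j>1-p_j\}=1\quad\text{almost surely}.\tag{8}$$

Comparing variances shows that any $A\preceq C_p$ also satisfies (8).

No copula satisfies (8) at all three of $p$, $p+\varepsilon(e_1-e_2)$ and $p+\varepsilon(e_1-e_3)$, with $\varepsilon>0$. Indeed, on the slab $\{1-p_1-\varepsilon<x_1\le1-p_1\}$ the last two identities force $x_3\le1-p_3$ and $x_2\le1-p_2$, which contradicts the first.

Every subset of the simplex of positive area contains such a triple, by continuity of translation in $L^1$. Hence $\{p:A\preceq C_p\}$ is null for each $A$. All the sampling laws have Lebesgue densities, so Fubini's theorem gives $P_p(\hat C\preceq C_p)=0$ for almost every $p$. ■

Letting $t\to0$ in part (i) shows that no estimator that always has a density, bounded or not, is conservative. Part (i) also rules out relative convergence at depth $c/n$ when $c<(1-\alpha)/d$ and $\limsup_{t\to0}C(t\mathbf 1)/t<1$.

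## 5 Bandwidth selection at the corners

We now attain relative convergence at all depths much larger than $1/n$. The bandwidth in Proposition 2 is dictated by the center of the cube. At depth $t$, roughly $\sqrt{nt}$ rounds are enough.

Write $\bar s=\min(s,1-s)$. For $1/n\le t\le1$, put

$$L(t)=\log\log\big(16\min\{nt,1/t\}\big),\qquad w(t)=K\sqrt{tL(t)/n}.$$

For $0\le s\le1$, put $\omega(s)=\min\{\bar s,\,w(\bar s\vee n^{-1})\}$.

**Lemma 3.** *There is a constant $K=K(d,\alpha)$ such that, for every copula, the following hold together with probability at least $1-\alpha$.*

**(i)** *For all $t\in[1/n,1]$ and all intervals $[a,b]$ contained in $[0,t]$ or in $[1-t,1]$, we have $\rho(C_n^{a,b},C^{a,b})\le w(t)$.*

**(ii)** *If $d=2$, then $|C_n(u,v)-C(u,v)|\le\omega(u)+\omega(v)$ for all $u,v$.*

**Proof of Lemma 3** Let $E_t=\{x:\min_j\bar x_j\le t\}$ and $c=C(E_t)\le2dt$. Let $N$ be the number of $U_i$ in $E_t$. Given $N$, these points form a sample from $P=C(\cdot\mid E_t)$, with empirical measure $P_N$.

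Let $f$ be a bounded pointwise limit of members of $\mathcal P_1$, and suppose $f$ is constant off $E_t$. After subtracting a constant, $|f|\le1$ and $f=0$ off $E_t$. Then

$$(P_n-C)f=\frac Nn(P_N-P)f+\Big(\frac Nn-c\Big)Pf .$$

By Lemma 2 and Bernstein's inequality, except with probability $4de^{-\beta}$, we have $|N-nc|\le\sqrt{2nc\beta}+\beta$ and, for all such $f$,

$$n|(P_n-C)f|\le7\sqrt{N\beta}+\sqrt{2nc\beta}+\beta .$$

Apply this at $t=2^{-i}$ for $0\le i\le i_n=\lfloor\log_2n\rfloor$, with

$$\beta_i=\log\big[14d\{1+\min(i,i_n-i)\}^2/\alpha\big].$$

The failure probabilities sum to less than $\alpha$. We have $\beta_i=O(L(t))$ and $L(t)=O(nt)$, with constants depending only on $d$ and $\alpha$. Round a general $t$ up to a dyadic value. For large enough $K$ we obtain

$$|(P_n-C)f|\le w(t)/3\tag{9}$$

for all $t\in[1/n,1]$ and all corresponding $f$. In particular, $|G_{nj}(s)-s|\le w(t)/3$ when $\bar s\le t$.

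For part (i), let $f\in\mathcal P_1$. The function $f\circ\pi_{a,b}$ is constant off $E_t$ and has a gauge that increases only on $[a,b]$. Combine (5) and (9).

For part (ii), any two bivariate copulas differ at $(u,v)$ by at most $\min(\bar u,\bar v)$. We may thus assume $\omega(u)<\bar u$ and $\omega(v)<\bar v$. Up to sign, half the indicator of a quadrant is a limit of members of $\mathcal P_1$. If $u\le1/2$, apply (9) to $\{x_1\le u,x_2\le v\}$. Otherwise apply it to $\{x_1>u,x_2\le v\}$ and $\{x_2\le v\}$. In both cases the distribution functions of $P_n$ and $C$ differ by at most $\{2\omega(u)+\omega(v)\}/3$. The coupling used for (5) adds at most $\{\omega(u)+\omega(v)\}/3$. ■

We combine different bandwidths by cutting $[0,1]$ into blocks. Fix $h\ge2d$. For $\theta\in[0,1]$, let $\tau_1<\dots<\tau_r$ be the points of $[1/n,1-1/n]$ with $\log\{\tau/(1-\tau)\}\in h(\mathbb Z+\theta)$. Set $\tau_0=0$ and $\tau_{r+1}=1$. On block $k$, use

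$$t_k=\min(\tau_{k+1},1-\tau_k),\qquad m_k=\lceil nw(t_k)\rceil+1 .$$

With $\delta_x$ denoting a point mass, define

$$\nu_\theta=\sum_{k=0}^r\hat C_{m_k}^{\tau_k,\tau_{k+1}}-\sum_{k=1}^r\delta_{\tau_k\mathbf 1},\qquad \tilde C_h=\Big(1-\frac{2d}h\Big)\int_0^1\nu_\theta\,d\theta+\frac{2d}hM .$$

**Proposition 5.** *The estimator $\tilde C_h$ is always a copula. There is $K_1=K_1(d,\alpha)$ such that, for every copula $C$, with probability at least $1-\alpha$, we have $C\preceq\tilde C_h$ and*

$$0\le\tilde C_h(Q)-C(Q)\le K_1\,t\,\big\{h^{-1}+e^h(nt)^{-1/4}\big\}\tag{10}$$

*for all $t\in[1/n,1]$ and all boxes $Q=[\mathbf 0,u]$ or $Q=[\mathbf 1-u,\mathbf 1]$ with $u\in[0,t]^d$.*

*In particular, let $a_n\to\infty$ with $a_n\le n$, and take $h=\max(2d,\frac18\log a_n)$. If $\liminf_{t\to0}C(t\mathbf 1)/t>0$, then on the same event*

$$\sup_{a_n/n\le t\le1}\left|\frac{\tilde C_h(t\mathbf 1)}{C(t\mathbf 1)}-1\right|=O\Big(\frac1{\log a_n}\Big).$$

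**Proof of Proposition 5** We first check that $\tilde C_h$ is a copula. At a cut $\tau$, the two adjacent blocks put masses $1-\tau$ and $\tau$ on each margin. The subtracted point mass cancels them, so $\nu_\theta$ has uniform margins.

The lower block gives the point $\tau\mathbf 1$ mass at least $1-d\tau$, and the upper block gives it at least $1-d(1-\tau)$. The negative part of $\nu_\theta$ thus consists of atoms of size at most $d\bar\tau$ at the points $\tau\mathbf 1$. When $\theta$ is uniform, the cuts have intensity at most $1/\{hs(1-s)\}$ at $s$. Since $\bar s\le2s(1-s)$,

$$\int_0^1\nu_\theta\,d\theta\ge-\frac{2d}hM .$$

Hence $\tilde C_h$ is a nonnegative measure with uniform margins.

Now work on the event of Lemma 3. For $f\in\mathcal P$, supermodularity gives

$$f(x\vee\tau_k\mathbf 1)+f(\tau_{k+1}\mathbf 1)\le f(\pi_{\tau_k,\tau_{k+1}}x)+f(x\vee\tau_{k+1}\mathbf 1).$$

Sum over $0\le k<r$, integrate, and apply Proposition 1(ii) on each block:

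$$Cf\le\sum_{k=0}^rC^{\tau_k,\tau_{k+1}}f-\sum_{k=1}^rf(\tau_k\mathbf 1)\le\nu_\theta f .$$

Also $Cf\le Mf$ for every $f\in\mathcal S$ (Tchen, 1980). Thus $C\preceq\tilde C_h$, which gives the left inequality in (10).

For the right inequality, take $Q=[\mathbf 0,u]$; the upper corner is symmetric. We may assume $s=\min_ju_j\in(0,1)$. Choose $k$ with $\tau_k\le s<\tau_{k+1}$. The blocks below $k$ lie in $Q$ and cancel against $k$ point masses. The blocks above $k$ and the remaining point masses miss $Q$. Therefore

$$\nu_\theta(Q)=\hat C_{m_k}^{\tau_k,\tau_{k+1}}(Q)\le C(u')+d\Big\{\frac{4dm_k}n+w(t_k)\Big\},\tag{11}$$

where $u'$ is obtained by replacing each $u_j\ge\tau_{k+1}$ by 1.

The difference $C(u')-C(u)$ vanishes unless $\tau_{k+1}$ is a cut in $(s,t]$. In that case it is at most $\min\{s,d(1-\tau_{k+1})\}$. Its average over $\theta$ is therefore at most

$$\int_s^t\frac{\min\{s,d(1-\tau)\}}{h\tau(1-\tau)}\,d\tau\le\frac1h\int_s^t\Big(\frac s\tau+d\Big)d\tau\le\frac{(d+1)t}h .$$

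Next we claim that $t_k\le2e^ht$. This is trivial if $2e^ht\ge1$. Otherwise the first point of the logit grid above $t$ has odds at most $2e^ht<1$. It is therefore a cut, and it bounds $\tau_{k+1}$.

Since $nw(t_k)=O((nt_k)^{3/4})$, the last term in (11) is $O(te^h(nt)^{-1/4})$. The component $(2d/h)M$ adds at most $2dt/h$. This proves (10). The final claim follows because tail dependence implies $\inf_tC(t\mathbf 1)/t>0$. ■

In the bivariate setting of Bouezmarni et al. (2011), a closed formula gives a faster rate. Define

$$\check C(u,v)=\min_{s,r\in[0,1]}\big\{C_n(s,r)+\omega(s)+\omega(r)+(u-s)_++(v-r)_+\big\}.$$

This has the form of the improved Fréchet bound of Tankov (2011). Because the correction $\omega(s)+\omega(r)$ is additive, the result is a copula.

**Proposition 6.** *Let $d=2$. The estimator $\check C$ is conservative at level $\alpha$. With probability at least $1-\alpha$,*

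$$0\le\check C(u,v)-C(u,v)\le2\{\omega(u)+\omega(v)\}\qquad\text{for all }u,v .$$

*On this event $\|\check C-C\|_\infty=O(n^{-1/2})$. If also $\lambda=\inf_tC(t,t)/t>0$, then for $1/n\le t\le1/2$,*

$$1\le\frac{\check C(t,t)}{C(t,t)}\le1+\frac{4K}\lambda\sqrt{\frac{\log\log(16nt)}{nt}} .$$

**Proof of Proposition 6** Put $H(u,v)=C_n(u,v)+\omega(u)+\omega(v)$. Every copula $A$ satisfies $A(u,v)\le A(s,r)+(u-s)_++(v-r)_+$. Thus $A\le H$ implies $A\le\check C$, and in particular $C_n\le\check C$.

The choices $(s,r)=(0,1)$, $(1,0)$ and $(u,v)$ give $\check C\le\min(M,H)$. Since $\check C$ lies between two copulas, it has the boundary values of a copula.

The function $(s,r)\mapsto-H(s,1-r)$ is supermodular. By Lemma 1, so is

$$-\check C(u,1-v)=\max_{s,r}\{-H(s,1-r)-(u-s)_+-(r-v)_+\}.$$

Hence $\check C$ is 2-increasing, and it is a copula. On the event of Lemma 3 we have $C\le H\le C+2\{\omega(u)+\omega(v)\}$, so $C\le\check C\le H$. The remaining claims follow from the definition of $\omega$. ■

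## 6 Conclusion

From an i.i.d. sample with continuous margins, one can estimate a copula that, with prescribed probability, overstates or matches the expected shortfall of every long portfolio at every level, for given margins. No density, smoothness or tail model is needed. Partial sorting attains this guarantee at the root-$n$ rate, with the optimal dependence on dimension when $\alpha\le\min(1/20,1/d)$. Under tail dependence, the guarantee is compatible with relative convergence along the diagonal at all depths much larger than $1/n$.

Three limitations remain. For fixed $\alpha$, our upper and lower bounds differ by a factor $\sqrt{\log d}$. For $d\ge3$, root-$n$ accuracy and relative convergence at the corners are proved for two different estimators. Finally, our constants are too large for samples of about a thousand observations. Since Proposition 1 is deterministic, any sharper confidence bound for $\rho(C_n,C)$, including one for dependent data, can be used directly to choose $m$.
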